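\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,framed}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cF}{\mathcal F}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bY}{{\bs Y}}
\newcommand{\bZ}{{\bs Z}}
\newcommand{\bP}{{\bs P}}
\newcommand{\bG}{{\bs G}}
\newcommand{\bW}{{\bs W}}
\newcommand{\HZ}{\widehat{\cH[\bZ]}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{BROS Revisited: A Short Convergence Proof for\\
Randomized-Subspace Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

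\begin{document}
\maketitle

\begin{abstract}
BROS, due to Zhang, Kong, Zhang and Yuan, solves stochastic bilevel problems
with derivative queries confined to random subspaces, and it needs
$\mathcal O(\varepsilon^{-2})$ iterations. The original proof of this rate
uses nine supporting lemmas. We give a short, self-contained proof based on
two observations. First, the lower, auxiliary and moving-average variables
form a single sequence whose mean field is strongly monotone about its zero
in a weighted norm. This one inequality gives both the smoothness of the
objective and a one-step descent estimate. Second, unbiasedness of the
corrected Hessian estimator need only be checked for rank-one Hessians, where
it reduces to one matrix identity. The algorithm and the assumptions are
unchanged, and the dependence of the iteration bound on the projection ratio
$\omega_P$ improves from $\omega_P^8$ to $\omega_P^3$.
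\end{abstract}

\section{Introduction}

In stochastic bilevel optimization (SBO), an outer variable is tuned through
the solution of an inner training problem. When the inner model has $L$ matrix
layers, the problem is
\begin{equation}\label{eq:problem}
\min_{x\in\R^{d_x}}\Phi(x):=f(x,\bY^*(x)),\qquad
\bY^*(x):=\argmin_{\bY\in\mathcal Y}g(x,\bY),\qquad
\mathcal Y:=\prod_{\ell=1}^L\R^{m_\ell\times n_\ell},
\end{equation}
and only noisy derivatives of $f$ and $g$ are available. Zhang, Kong, Zhang and
Yuan~\cite{bros} introduced BROS, which runs the single-loop method
MA-SOBA~\cite{masoba} on derivatives compressed to random subspaces. Their
main theorem shows that the rate $\mathcal O(K^{-1/2})$ survives the
compression. Its proof is long for two reasons.

\medskip\noindent\textbf{Level-by-level tracking.}
Following~\cite{masoba}, the proof in~\cite{bros} treats the lower variable,
the auxiliary variable and the moving average in turn. The general theory of
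multi-sequence stochastic approximation~\cite{shenchen,huang} also estimates
each sequence separately.

\begin{leftbar}\noindent
\textbf{Obstacle 1.} \emph{Each level needs a Lipschitz bound for its target
and a tracking recursion, and the recursions must then be balanced against one
another.}
\end{leftbar}

\noindent\textbf{Blockwise bias computation.}
To verify the bias correction, \cite{bros} splits a general Hessian into
blocks indexed by pairs of layers and pairs of columns. A Haar moment formula,
obtained from invariant tensors and moments on the sphere, is applied to these
blocks.

\begin{leftbar}\noindent
\textbf{Obstacle 2.} \emph{A general Hessian produces partial transposes,
trace matrices and cross-layer probe terms, each with its own calculation.}
\end{leftbar}

We therefore ask: \emph{can the theorem be proved without separating the
levels and without splitting the Hessian into blocks?} We show that it can.

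\medskip\noindent\textbf{C1. One inequality for all three levels.}
We stack the three variables and give them a common stepsize. Their joint mean
field is triangular, so it is strongly monotone about its zero in a weighted
norm. The Lipschitz bounds follow from this inequality in one line, and
convergence follows by expanding one square.

\medskip\noindent\textbf{C2. A rank-one check of the correction.}
The estimator is linear in the Hessian, so we may take the Hessian to have
rank one. A single orthogonality relation then averages out the probes in all
layers. The Haar moments that remain are fixed by symmetry and by two
deterministic traces.

\medskip\noindent\textbf{C3. The full theorem with a sharper bound.}
We recover \cite[Theorem~1]{bros}, including its stepsize range and its
projection-ratio factors, and we improve the latter. Beyond elementary
probability and convexity, we use only the implicit function theorem, the
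spectral theorem and the descent inequality for smooth functions.

\medskip
Table~\ref{tab:compare} compares the two proofs. Appendix~\ref{app:related}
credits the earlier ideas that we use.

\begin{table}[t]
\centering\small
\caption{How each task is handled in the two proofs.}\label{tab:compare}
\smallskip
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Task & Zhang et al.~\cite{bros} & This paper\\
\midrule
Lipschitz targets & Three estimates and a resolvent identity (Lemma 2)
 & One use of monotonicity\\
Haar moments & Invariant tensors and sphere moments (Lemma 3)
 & Diagonalization and two traces\\
Unbiasedness & Column blocks and cross-layer cancellation (Lemmas 4--5)
 & The rank-one case\\
Convergence & Three tracking recursions, bias and variance bounds, absorption
 of sums (Lemmas 6--10, Theorem 2) & A single one-step inequality\\
\bottomrule
\end{tabularx}
\end{table}

\medskip\noindent\textbf{Notations.}
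Unmarked norms and inner products are Euclidean or Frobenius. Bold letters are
tuples indexed by layers, and their products are taken layer by layer. We
write $\cH:=\nabla^2_{\bY\bY}g$ and $\cJ:=\nabla^2_{x\bY}g$. The subspace
ranks are $r_\ell\le m_\ell$, the reduced space is
$\mathcal B:=\prod_\ell\R^{r_\ell\times n_\ell}$, and
$\omega_P:=\max_\ell m_\ell/r_\ell$. The tuple $E_t(W)\in\mathcal B$ has $W$
in layer $t$ and vanishes in the other layers. The history up to the $k$-th
iterates is $\cF_k$, and $\E_k:=\E[\,\cdot\mid\cF_k]$.

\section{BROS as a two-sequence recursion}

\subsection{The corrected Hessian action and the updates}

We recall the algorithm of~\cite{bros}, omitting the index $k$ from quantities
local to one iteration. Iteration $k$ draws projectors
$P_\ell\in\R^{m_\ell\times r_\ell}$, probes $\xi_\ell\in\{\pm1\}^{r_\ell}$ and
$u_\ell\in\{\pm1\}^{n_\ell}$, and the oracles
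$\tilde U_x,\tilde{\bs U}_Y,\tilde{\bs V},\tilde\cH,\tilde\cJ$ of
Assumption~\ref{as:oracle} below. With $\bZ=\bZ^k$, put
\begin{gather*}
\tilde\bZ:=\bP^\top\bZ,\qquad \Delta_\ell:=\xi_\ell u_\ell^\top,\qquad
\bs M:=\tilde\cH[\bs\Delta],\\
A_{\ell t}:=P_\ell\bigl(\tilde\cH[E_t(\tilde Z_t)]\bigr)_\ell,\qquad
\widehat B_\ell:=P_\ell\Delta_\ell\tilde Z_\ell^\top M_\ell,\qquad
\widehat C_\ell:=Z_\ell M_\ell^\top\Delta_\ell .
\end{gather*}
The corrected Hessian action is\footnote{We use one probe query for all
layers, as in \cite[Appendix~C]{bros}. If each layer is queried separately, so
that $M_\ell=(\tilde\cH[E_\ell(\Delta_\ell)])_\ell$, our proof applies with
$E_\ell(\Delta_\ell)$ in place of $\bs\Delta$.}
\begin{equation}\label{eq:estimator}
\HZ_\ell:=\sum_{t\ne\ell}A_{\ell t}
+p_\ell A_{\ell\ell}-s_\ell\widehat C_\ell
+q_\ell\bigl(A_{\ell\ell}-\widehat B_\ell\bigr),
\end{equation}
where $p_\ell,s_\ell,q_\ell$ are the values at $(m,r)=(m_\ell,r_\ell)$ of
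\begin{equation}\label{eq:coeff}
p=\frac{r(m-1)(m+2)}{m(mr+m-2)},\qquad
s=\frac{m-r}{mr+m-2},\qquad
q=\frac{r(m-1)}{m(r-1)}\,s .
\end{equation}
From a given point $(x^0,\bY^0,\bZ^0)$ and $h^0=0$, BROS iterates
\begin{equation}\label{eq:bros}
\begin{aligned}
x^{k+1}&=x^k-\alpha h^k, &
\bZ^{k+1}&=\bZ^k-\gamma\bigl(\HZ-\bP\tilde{\bs U}_Y\bigr),\\
\bY^{k+1}&=\bY^k-\beta\bP\tilde{\bs V},\qquad &
h^{k+1}&=(1-\theta)h^k+\theta\bigl(\tilde U_x-\tilde\cJ[\tilde\bZ]\bigr).
\end{aligned}
\end{equation}

\subsection{Stacking the three tracking variables}

Let $w=(\bY,\bZ,h)$ and take $\beta=\gamma=\theta=c\alpha$. Then
\eqref{eq:bros} reads
\begin{equation}\label{eq:stacked}
x^{k+1}=x^k-\alpha h^k,\qquad w^{k+1}=w^k-c\alpha\widehat F^k .
\end{equation}
The direction $\widehat F^k$ and the field $F=(F_1,F_2,F_3)$ that it estimates
are
\[
\widehat F^k:=\begin{pmatrix}
\bP\tilde{\bs V}\\ \HZ-\bP\tilde{\bs U}_Y\\
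h^k-\tilde U_x+\tilde\cJ[\tilde\bZ]\end{pmatrix},\qquad
F(x,w):=\begin{pmatrix}
\nabla_\bY g(x,\bY)\\ \cH(x,\bY)[\bZ]-\nabla_\bY f(x,\bY)\\
h-\nabla_xf(x,\bY)+\cJ(x,\bY)[\bZ]\end{pmatrix}.
\]
Let $\bZ^*(x)$ be $\cH^{-1}[\nabla_\bY f]$ evaluated at $(x,\bY^*(x))$. The
target of $w$ and the tracking error are
\[
w^*(x):=\bigl(\bY^*(x),\bZ^*(x),\nabla\Phi(x)\bigr),\qquad
e^k:=w^k-w^*(x^k).
\]

\section{Convergence analysis for BROS}

\subsection{Assumptions}

These are the assumptions of~\cite{bros}, in the precise form given in
Appendix~C of that paper. We do not need the five oracles to be independent of
one another.

\begin{assumption}[Regularity]\label{as:smooth}
The maps $\nabla f$, $\nabla g$ and $\nabla^2g$ are Lipschitz in $(x,\bY)$
with constants $L_{f,1}$, $L_{g,1}$ and $L_{g,2}$, the last in operator norm.
For every $x$, the function $g(x,\cdot)$ is $\mu_g$-strongly convex, with
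$\mu_g>0$, and $\|\nabla_\bY f(x,\bY^*(x))\|\le L_{f,0}$.
\end{assumption}

\begin{assumption}[Oracles]\label{as:oracle}
Condition on $\cF_k$ and $\bP$, and evaluate all derivatives at $(x^k,\bY^k)$.
The oracles $\tilde U_x$, $\tilde{\bs U}_Y$, $\tilde{\bs V}$ have means
$\nabla_xf$, $\bP^\top\nabla_\bY f$, $\bP^\top\nabla_\bY g$ and variances at
most $\sigma^2$. The oracles $\tilde\cH:\mathcal B\to\mathcal B$ and
$\tilde\cJ:\mathcal B\to\R^{d_x}$ are random linear maps. For each
$\bW\in\mathcal B$, their values at $\bW$ have means $\bP^\top\cH[\bP\bW]$ and
$\cJ[\bP\bW]$ and variances at most $\sigma^2\|\bW\|^2$.
\end{assumption}

Here the variance of $X$ is $\E\|X-\E X\|^2$. By the chain rule, the means are
the derivatives of $f(x,\bY^k+\bP\bs B)$ and $g(x,\bY^k+\bP\bs B)$ at
$(x,\bs B)=(x^k,0)$, which is how~\cite{bros} writes them.

\begin{assumption}[Projectors and probes]\label{as:proj}
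Every $r_\ell$ is at least $2$. Given $\cF_k$, the $P_\ell$ are independent,
and $P_\ell$ is $\sqrt{m_\ell/r_\ell}$ times the first $r_\ell$ columns of a
Haar orthogonal matrix. Given $\cF_k$ and $\bP$, the entries of all the probes
are independent uniform signs, independent of the oracles.
\end{assumption}

\subsection{Convergence results}

Assumptions~\ref{as:smooth}--\ref{as:proj} are in force from now on. Set
\[
\mu:=\min\{1,\mu_g\},\quad \rho:=\frac{L_{f,0}}{\mu_g},\quad
\Lambda:=L_{f,1}+L_{g,1}+\rho L_{g,2},\quad
\lambda:=\frac{2\Lambda}{\mu}\ge2,\quad L_*:=2\lambda^3 .
\]
We measure $w$ in the following norm, whose inner product is written
$\langle\cdot,\cdot\rangle_*$:
\[
\|w\|_*^2:=\lambda^4\|\bY\|^2+\lambda^2\|\bZ\|^2+\|h\|^2 .
\]
Apart from $\omega_P$, the dimensions enter only through
\[
\nu:=1+D\max_\ell s_\ell^2r_\ell n_\ell,\qquad D:=\sum_\ell r_\ell n_\ell .
\]
The first lemma is deterministic, and the second contains all that we need to
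know about the random subspaces. The proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}[Monotonicity of the stacked field]\label{lem:field}
For all $x$, $x'$ and $w$,
\begin{align}
\langle F(x,w),w-w^*(x)\rangle_*&\ge\frac\mu2\|w-w^*(x)\|_*^2,
\label{eq:mono}\\
\|w^*(x')-w^*(x)\|_*&\le L_*\|x'-x\|.\label{eq:lip}
\end{align}
\end{lemma}

\begin{lemma}[Moments of the stacked direction]\label{lem:moments}
There is $C_F\ge1$, depending only on $\sigma$ and the constants of
Assumption~\ref{as:smooth}, such that
\[
\E_k\widehat F^k=F(x^k,w^k),\qquad
\E_k\|\widehat F^k\|_*^2\le C_F\,\nu\omega_P^3\bigl(1+\|e^k\|_*^2\bigr).
\]
\end{lemma}

\begin{leftbar}
\begin{theorem}[Convergence of BROS]\label{thm:main}
Let $\Phi^*:=\inf\Phi>-\infty$, and put
\[
c:=\frac{6L_*}{\mu},\qquad
C_0:=\Phi(x^0)-\Phi^*+\frac{\|e^0\|_*^2}{2L_*},\qquad
C_1:=\frac{c^2C_F}{L_*}.
\]
If $0<\alpha\le1/(C_1\nu\omega_P^3)$ and $\beta=\gamma=\theta=c\alpha$, then
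for every $K\ge1$,
\begin{equation}\label{eq:main}
\frac1K\sum_{k=0}^{K-1}\E\Bigl[\|\nabla\Phi(x^k)\|^2+\|e^k\|_*^2\Bigr]
\le2\Bigl(\frac{C_0}{K\alpha}+C_1\nu\omega_P^3\,\alpha\Bigr).
\end{equation}
\end{theorem}
\end{leftbar}

\noindent\textbf{Recovering the original statement.}
Theorem~1 of~\cite{bros} asserts that there are positive constants
$c_1,c_2,c_3,C_0',C_1',\bar\alpha$ such that the stepsizes
$(\beta,\gamma,\theta)=(c_1,c_2,c_3)\alpha$, with
$0<\alpha\le\bar\alpha/(1+\omega_P^3)$, give
\begin{equation}\label{eq:original}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla\Phi(x^k)\|^2
\le2\Bigl(\frac{C_0'(1+\omega_P^2)}{K\alpha}+C_1'(1+\omega_P^4)\alpha\Bigr).
\end{equation}
This follows from Theorem~\ref{thm:main} with $c_1=c_2=c_3=c$, $C_0'=C_0+1$,
$C_1'=C_1\nu$ and $\bar\alpha=1/(C_1\nu)$. The left side of
\eqref{eq:original} equals $\E\|\nabla\Phi(x^R)\|^2$ for an independent
uniform index $R\in\{0,\dots,K-1\}$. So $\alpha=\Theta(K^{-1/2})$ gives the
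rate $\mathcal O((1+\omega_P^4)K^{-1/2})$ and the iteration bound
$\mathcal O((1+\omega_P^4)^2\varepsilon^{-2})$ stated there.

Theorem~\ref{thm:main} gives more. For $K\ge C_1\nu\omega_P^3$, the choice
$\alpha=(C_1\nu\omega_P^3K)^{-1/2}$ is allowed and yields
\[
\E\|\nabla\Phi(x^R)\|^2\le2(C_0+1)\sqrt{C_1\nu\omega_P^3/K}.
\]
Thus $K=\mathcal O(\nu\omega_P^3\varepsilon^{-2})$ iterations reach accuracy
$\varepsilon\le1$. Tuning $\alpha$ in \eqref{eq:original} in the same way
would give the factor $\omega_P^6$.

\medskip\noindent\textbf{Role of the dimension factor.}
The constants of~\cite{bros} also depend on the dimensions, as its
Appendix~C.2 states. In particular, the variance bound in its Lemma~5 contains
the factor $D\,(\max_\ell s_\ell^2)(\max_\ell r_\ell n_\ell)\ge\nu-1$.
Our factor hides no power of $\omega_P$: since $s_\ell\le1/r_\ell$, it may be
replaced throughout by $1+D\max_\ell n_\ell/r_\ell$, which does not involve
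the $m_\ell$. At full rank, $\nu=\omega_P=1$. Appendix~\ref{app:example} shows
that some dependence on the dimensions is unavoidable.

\section{Conclusion and future work}

The convergence of BROS follows from a monotonicity inequality for the stacked
variable and a matrix identity for rank-one Hessians. The descent argument
applies to any estimator with the two properties in Lemma~\ref{lem:moments},
so other sketches can be analyzed by checking that lemma alone. We have not
tried to optimize the dependence on the condition number or the factor $\nu$.

\appendix

\section{Related work}\label{app:related}

\noindent\textbf{Single-loop bilevel analysis.}
The algorithm, its correction and the theorem reproved here are due to Zhang
et al.~\cite{bros}, as is the plan of proving moment bounds first and
convergence second. The hypergradient formula and the smoothness of $\Phi$ are
standard~\cite{gw}. The single-loop update of $(x,\bY,\bZ)$ comes from
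SOBA~\cite{soba}. MA-SOBA~\cite{masoba}, building on~\cite{grw}, adds the
moving average, so that the drift of the targets is controlled by $\|h^k\|$.
We rely on that mechanism. Potentials that add squared tracking errors to the
objective are also standard; see, for example,~\cite{alset,soba}.

\medskip\noindent\textbf{Coupled recursions.}
The closest general analyses are those of Shen and Chen~\cite{shenchen}, who
assume smooth fixed-point maps, and Huang et al.~\cite{huang}, who remove that
assumption by comparing each secondary sequence with an auxiliary sequence.
Both impose strong monotonicity level by level, and \cite{huang} already views
momentum as one more level. For deterministic bilevel methods, Li et
al.~\cite{smallgain} use the small-gain theorem in the strongly convex case,
and Zhou et al.~\cite{dna} use recursions for unsquared errors. Our weighted
norm is borrowed from control theory, where such weights show that a cascade
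of contracting systems contracts~\cite{ls,rds}. Deducing Lipschitz dependence
of a solution from strong monotonicity is classical~\cite{dafermos}. Our step
is to apply these two devices to the whole triple $(\bY,\bZ,h)$, whose target
contains $\nabla\Phi$.

\medskip\noindent\textbf{Random probes and projections.}
Orthogonality of random signs underlies Hutchinson's trace
estimator~\cite{hutch} and its rank-one version~\cite{bk}. Formula
\eqref{eq:entries} below is a known low-order Haar integral~\cite{cs} and is
also derived in \cite[Lemma~3]{bros}. We include an elementary proof. None of
the results cited in this appendix is used as a black box.

\section{Theoretical analysis}\label{app:proofs}

\subsection{Proof roadmap}

We first prove Lemma~\ref{lem:field} from the triangular form of $F$. We then
prove a matrix identity (Lemma~\ref{lem:haar}) and deduce
Lemma~\ref{lem:moments} from it. Theorem~\ref{thm:main} follows from one step
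of the potential $\Phi(x^k)-\Phi^*+\|e^k\|_*^2/(2L_*)$.
Appendix~\ref{app:example} is not part of the proof.

\subsection{Supporting lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:field}]
Assumption~\ref{as:smooth} gives $\cH\succeq\mu_gI$,
$\|\cJ\|_{\rm op}\le L_{g,1}$ and $\|\bZ^*(x)\|\le\rho$. By the implicit
function theorem applied to $\nabla_\bY g=0$, the derivative of $\bY^*$ is
$-\cH^{-1}\cJ^\top$. Hence $\nabla\Phi=\nabla_xf-\cJ[\bZ^*]$ at
$(x,\bY^*(x))$, and so
\[
F(x,w^*(x))=0 .
\]
Note also that each $F_i$ is $\Lambda$-Lipschitz in $(x,\bY)$ when $\bZ$ and
$h$ are fixed and $\|\bZ\|\le\rho$.

Write $w-w^*(x)=(e_1,e_2,e_3)$ and $\bar w:=(\bY,\bZ^*(x),\nabla\Phi(x))$. The
last two facts give $\|F_i(x,\bar w)\|\le\Lambda\|e_1\|$. Since $F$ is affine
in $(\bZ,h)$,
\[
F_2(x,w)=F_2(x,\bar w)+\cH(x,\bY)[e_2],\qquad
F_3(x,w)=F_3(x,\bar w)+\cJ(x,\bY)[e_2]+e_3 .
\]
These identities for $i=2,3$, and strong convexity for $i=1$, show that
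\[
\langle F_i(x,w),e_i\rangle\ge\mu\|e_i\|^2-\Lambda\|e_i\|\sum_{j<i}\|e_j\| .
\]
Multiply by $\lambda^{6-2i}$ and sum over $i$. With
$t_i:=\lambda^{3-i}\|e_i\|$, we obtain
\[
\langle F(x,w),w-w^*(x)\rangle_*
\ge\mu\sum_it_i^2-\Lambda\sum_{j<i}\lambda^{j-i}t_it_j
\ge\Bigl(\mu-\frac\Lambda\lambda\Bigr)\sum_it_i^2,
\]
because $\lambda\ge1$ and $t_1t_2+t_1t_3+t_2t_3\le\sum_it_i^2$. This is
\eqref{eq:mono}. To get \eqref{eq:lip}, take $w=w^*(x')$ in \eqref{eq:mono}
and apply Cauchy--Schwarz:
\[
\frac\mu2\|w^*(x')-w^*(x)\|_*
\le\|F(x,w^*(x'))-F(x',w^*(x'))\|_*\le2\lambda^2\Lambda\|x'-x\| .\qedhere
\]
\end{proof}

\begin{lemma}[The correction identity]\label{lem:haar}
Let $P\in\R^{m\times r}$ be distributed as in Assumption~\ref{as:proj}, let
$Q:=PP^\top$, and let $p,s,q$ be given by \eqref{eq:coeff}. Then $\E Q=I$, and
for every $S\in\R^{m\times m}$,
\begin{equation}\label{eq:identity}
\E\Bigl[p\tr(QS)\,Q-s\,S^\top Q+q\bigl(\tr(QS)\,Q-QSQ\bigr)\Bigr]=\tr(S)\,I .
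\end{equation}
\end{lemma}

\begin{proof}
The matrix $Q$ is symmetric, with $\tr Q=m$ and $\tr Q^2=m^2/r$, and its law
is invariant under orthogonal conjugation. So $\E Q$ is a scalar matrix of
trace $m$, that is, $\E Q=I$.

Define $a,b$ by $\E[Q_{11}Q_{22}]=a$ and $\E[Q_{11}^2]=a+2b$. For diagonal
$T$, permutation symmetry gives
\[
\E\bigl[(\tr QT)^2\bigr]=a(\tr T)^2+2b\tr(T^2).
\]
Both sides are unchanged by orthogonal conjugation of $T$, so this holds for
every symmetric $T$. Polarizing, and evaluating at the symmetric parts of two
matrix units, we get
\begin{equation}\label{eq:entries}
\E[Q_{ij}Q_{i'j'}]=a\,\delta_{ij}\delta_{i'j'}
+b\,(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}).
\end{equation}
The values of $(\tr Q)^2$ and $\tr Q^2$ force $ma+2b=m$ and $a+(m+1)b=m/r$.
Therefore
\[
b=\frac{m(m-r)}{r(m-1)(m+2)},\qquad
a+b=\frac{m(mr+m-2)}{r(m-1)(m+2)},\qquad
a-b=\frac{m(r-1)}{r(m-1)},
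\]
and \eqref{eq:coeff} says that $p(a+b)=1$ and $s=q(a-b)=pb$. With
$\tau:=\tr S$, formula \eqref{eq:entries} gives
\[
\E[\tr(QS)\,Q]=a\tau I+bS+bS^\top,\qquad \E[QSQ]=b\tau I+aS+bS^\top .
\]
The left side of \eqref{eq:identity} is thus
$p(a\tau I+bS+bS^\top)-pbS^\top+pb(\tau I-S)=\tau I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moments}]
Condition on $\cF_k$, drop the index $k$ from the iterates, and put
$Q_\ell:=P_\ell P_\ell^\top$. By Assumption~\ref{as:proj}, the relations in
Assumption~\ref{as:oracle} remain true when we also condition on the probes.
We always average over the oracles first, then over the probes, and then over
$\bP$.

\smallskip\noindent\textbf{Step 1: the mean.}
Since $\E_kQ_\ell=I$, the terms $\bP\tilde{\bs V}$, $\bP\tilde{\bs U}_Y$,
$\tilde U_x$ and $\tilde\cJ[\tilde\bZ]$ have means $\nabla_\bY g$,
$\nabla_\bY f$, $\nabla_xf$ and $\cJ[\bZ]$. It remains to show that
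$\E_k\HZ=\cH[\bZ]$.

The estimator \eqref{eq:estimator} is linear in $\tilde\cH$, so averaging over
the oracle replaces $\tilde\cH$ by $\bW\mapsto\bP^\top\cH[\bP\bW]$. The claim
is now linear in the self-adjoint operator $\cH$. By the spectral theorem, it
suffices to prove it for $\cH=\langle\bG,\cdot\rangle\bG$ with a fixed
$\bG\in\mathcal Y$. In that case
$\tilde\cH=\langle\tilde\bG,\cdot\rangle\tilde\bG$, where
$\tilde\bG:=\bP^\top\bG$, and so
\[
A_{\ell t}=\langle G_t,Q_tZ_t\rangle\,Q_\ell G_\ell,\qquad
M_\ell=\langle\tilde\bG,\bs\Delta\rangle\,\tilde G_\ell .
\]
For $t\ne\ell$, independence gives $\E_kA_{\ell t}=\langle G_t,Z_t\rangle
G_\ell$. The entries of $\bs\Delta$ are products of distinct pairs of
independent signs, so they are orthonormal random variables. Hence the probe
average of $\langle\tilde\bG,\bs\Delta\rangle\Delta_\ell$ is $\tilde G_\ell$.
With $S:=G_\ell Z_\ell^\top$, the probe averages of $A_{\ell\ell}$,
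$\widehat B_\ell$ and $\widehat C_\ell$ are therefore
\[
\tr(Q_\ell S)\,Q_\ell G_\ell,\qquad
P_\ell\tilde G_\ell\tilde Z_\ell^\top\tilde G_\ell=Q_\ell SQ_\ell G_\ell,\qquad
Z_\ell\tilde G_\ell^\top\tilde G_\ell=S^\top Q_\ell G_\ell .
\]
By \eqref{eq:identity}, the last three terms of \eqref{eq:estimator} have
total mean $\tr(S)G_\ell=\langle G_\ell,Z_\ell\rangle G_\ell$. Adding the
terms with $t\ne\ell$ gives $\langle\bG,\bZ\rangle G_\ell=(\cH[\bZ])_\ell$, as
required.

\smallskip\noindent\textbf{Step 2: the second moment.}
We return to the actual oracles. Let $\lesssim$ hide factors that depend only
on $\sigma$ and the constants of Assumption~\ref{as:smooth}. We use three
facts:
\begin{itemize}
\item $\|\bP\bW\|^2\le\omega_P\|\bW\|^2$ for all $\bW\in\mathcal B$;
\item $\E_k\|P_\ell^\top U\|^2=\|U\|^2$ for every fixed $U$;
\item given $\bP$ and the probes, $\tilde\cH[\bW]$ and $\tilde\cJ[\bW]$ have
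second moments at most $(\sigma^2+\omega_P^2L_{g,1}^2)\|\bW\|^2
\lesssim\omega_P^2\|\bW\|^2$.
\end{itemize}
Since $\|\Delta_\ell\|^2=r_\ell n_\ell$, $\|\bs\Delta\|^2=D$, and the
Frobenius norm is submultiplicative, they give
\begin{gather*}
\E_k\|\bP\tilde\cH[\tilde\bZ]\|^2\lesssim\omega_P^3\|\bZ\|^2,\qquad
\E_k\|A_{\ell\ell}\|^2\lesssim\omega_P^3\|Z_\ell\|^2,\\
\E_k\|\widehat B_\ell\|^2+\E_k\|\widehat C_\ell\|^2
\lesssim r_\ell n_\ell D\,\omega_P^3\|Z_\ell\|^2 .
\end{gather*}
Rewrite \eqref{eq:estimator} as
\[
\HZ_\ell=(\bP\tilde\cH[\tilde\bZ])_\ell+(p_\ell+q_\ell-1)A_{\ell\ell}
-q_\ell\widehat B_\ell-s_\ell\widehat C_\ell .
\]
For $2\le r\le m$, the coefficients \eqref{eq:coeff} satisfy $0<p\le1$ and
$0\le q\le2s\le1$. Hence $\E_k\|\HZ\|^2\lesssim\nu\omega_P^3\|\bZ\|^2$. The
same three facts and the variance bound $\sigma^2$ control the other terms of
$\widehat F^k$, so
\[
\E_k\|\widehat F^k\|_*^2\lesssim\nu\omega_P^3
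\bigl(1+\|\nabla_\bY g\|^2+\|\nabla_\bY f\|^2+\|\bZ\|^2
+\|h-\nabla_xf\|^2\bigr).
\]
The four vectors on the right are Lipschitz functions of $w$. At $w=w^*(x)$
their norms are at most $0$, $L_{f,0}$, $\rho$ and $L_{g,1}\rho$,
respectively. The bracket is therefore $\lesssim1+\|e^k\|_*^2$.
\end{proof}

\subsection{Main convergence theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\Gamma:=C_1\nu\omega_P^3$. The stepsize condition gives
$\Gamma\alpha\le1$ and $L_*\alpha\le L_*^2/c^2\le1/36$.

Fix $k$, and write $e=e^k$, $h=h^k$ and $d:=w^*(x^{k+1})-w^*(x^k)$. By
\eqref{eq:stacked} and \eqref{eq:lip},
\[
e^{k+1}=e-(c\alpha\widehat F^k+d),\qquad \|d\|_*\le L_*\alpha\|h\| .
\]
Expanding the square gives
\[
\tfrac12\bigl(\|e^{k+1}\|_*^2-\|e\|_*^2\bigr)
\le-c\alpha\langle\widehat F^k,e\rangle_*+\|e\|_*\|d\|_*
+c^2\alpha^2\|\widehat F^k\|_*^2+\|d\|_*^2 .
\]
Take $\E_k$ and divide by $L_*$. Lemma~\ref{lem:moments}, inequality
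\eqref{eq:mono} and $c\mu=6L_*$ yield
\begin{equation}\label{eq:track}
\frac{\E_k\|e^{k+1}\|_*^2-\|e\|_*^2}{2L_*}
\le-3\alpha\|e\|_*^2+\alpha\|e\|_*\|h\|
+\Gamma\alpha^2\bigl(1+\|e\|_*^2\bigr)+L_*\alpha^2\|h\|^2 .
\end{equation}
The third block of $w^*$ is $\nabla\Phi$. So $\nabla\Phi$ is $L_*$-Lipschitz
by \eqref{eq:lip}, and $\|h-\nabla\Phi(x^k)\|\le\|e\|_*$. The descent
inequality then gives
\begin{equation}\label{eq:descent}
\begin{aligned}
\Phi(x^{k+1})-\Phi(x^k)
&\le-\alpha\langle\nabla\Phi(x^k),h\rangle+\frac{L_*\alpha^2}{2}\|h\|^2\\
&\le\frac\alpha2\bigl(\|e\|_*^2-\|\nabla\Phi(x^k)\|^2-\|h\|^2\bigr)
+\frac{L_*\alpha^2}{2}\|h\|^2 .
\end{aligned}
\end{equation}
Add \eqref{eq:track} and \eqref{eq:descent}, and use
$\|e\|_*\|h\|\le\|e\|_*^2+\frac14\|h\|^2$. The coefficient of $\alpha\|h\|^2$
is $\frac14-\frac12+\frac32L_*\alpha\le0$. The coefficient of
$\alpha\|e\|_*^2$ is $-3+1+\Gamma\alpha+\frac12\le-\frac12$. Hence the
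potential $V_k:=\Phi(x^k)-\Phi^*+\|e^k\|_*^2/(2L_*)\ge0$ satisfies
\[
\E_kV_{k+1}+\frac\alpha2\bigl(\|\nabla\Phi(x^k)\|^2+\|e^k\|_*^2\bigr)
\le V_k+\Gamma\alpha^2 .
\]
Since $V_0=C_0$, every $\E V_k$ is finite by induction. Take expectations, sum
over $k<K$, and divide by $K\alpha/2$ to obtain \eqref{eq:main}.
\end{proof}

\begin{remark}[Unequal coupling constants]
The proof also covers $(\beta,\gamma,\theta)=(c_1,c_2,c_3)\alpha$ for any
$c_1,c_2,c_3\ge c$. In the potential, use the norm
$\|w\|_\diamond^2:=\sum_i(c/c_i)\lambda^{6-2i}\|w_i\|^2\le\|w\|_*^2$. The step
$\delta:=(c_i\alpha\widehat F_i^k)_i$ satisfies
$\langle\delta,e\rangle_\diamond=c\alpha\langle\widehat F^k,e\rangle_*$ and
$\|\delta\|_\diamond^2\le c(\max_ic_i)\alpha^2\|\widehat F^k\|_*^2$. So
\eqref{eq:track} holds with $\|\cdot\|_\diamond$ on its left side, once $c^2$
is replaced by $c\max_ic_i$ in $C_1$. The rest is unchanged. Moreover, the
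quantity $\|h^k\|^2+\|h^k-\nabla\Phi(x^k)\|^2$ used in
\cite[Theorem~2]{bros} is at most three times the bracket in \eqref{eq:main},
so its average has the same rate.
\end{remark}

\subsection{A quadratic counterexample to dimension-free constants}
\label{app:example}

\begin{example}
Take one layer with $m=4$, $r=2$ and $n$ columns, so that $\omega_P=2$ and
$s=1/5$. For $x,Y\in\R^{4\times n}$, let $f=\frac12\|x\|^2$ and
$g=\frac12\|Y-x\|^2$, with exact oracles. Then $\nabla\Phi(x)=x$ and $Z^*=0$.
Start from $x^0=Y^0=h^0=0$, and let $Z^0$ have a unit vector $v$ as its first
column and zeros elsewhere. The constants of the assumptions and the sizes of
the initial errors do not depend on $n$.

Here $\tilde\cH=2I$. In the first iteration, therefore,
\[
A=2PP^\top Z^0,\qquad \widehat B=2P\xi\xi^\top P^\top Z^0uu^\top,\qquad
\widehat C=4Z^0uu^\top .
\]
For $j\ge2$, column $j$ of $Z^1$ is
$z_j=\gamma u_1u_j(4sI+2qP\xi\xi^\top P^\top)v$, whose norm is at least
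$4\gamma/5$. Writing $Q^k$ for $PP^\top$ at iteration $k$, we have
$h^{k+1}=(1-\theta)h^k+\theta(x^k+Q^kZ^k)$. So column $j$ vanishes in $h^1$,
$x^1$ and $x^2$, and it equals $-\alpha\theta Q^1z_j$ in $x^3$. Since
$\E_1Q^1=I$, Jensen's inequality gives
\[
\E\|\nabla\Phi(x^3)\|^2\ge(n-1)\,(4\alpha\gamma\theta/5)^2 .
\]
For fixed positive stepsizes this is unbounded in $n$. Thus
\eqref{eq:original} cannot hold with all its constants independent of the
dimensions, even for $K=4$.
\end{example}

\end{document}
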